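# Exact rates and limit laws for Indirect Inference in Lévy-driven continuous-time GARCH models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Indirect Inference estimator proposed by do Rêgo Sousa, Haug and Klüppelberg for an equidistantly observed COGARCH(1,1) process. Their central limit theorem needs more than ten moments and two non-degeneracy assumptions. We show that the estimator is asymptotically normal at rate $\sqrt n$ if and only if the observed returns have a finite eighth moment, and that the non-degeneracy assumptions are redundant. For $1<\alpha<2$, it attains the rate $n^{1-1/\alpha}$ if and only if the tail of the returns is $O(x^{-4\alpha})$. These equivalences do not require regular variation. When the eighth moment is infinite and the volatility satisfies the Kesten–Goldie conditions, we identify the limit: it is stable, or normal at rate $\sqrt{n/\log n}$ in the boundary case. A single parametric bootstrap gives valid confidence intervals in all three regimes.

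## 1 Introduction

In the COGARCH(1,1) model of Klüppelberg, Lindner and Maller [18], a log-price is the stochastic integral
$$P_t(\theta)=\int_0^t\sigma_s(\theta)\,dL_s,$$
where $\theta=(\beta,\eta,\varphi)^\top$ and the jumps of the Lévy process $L$ also drive the volatility $\sigma$. The statistical problem is to estimate the true value $\theta_0$ from the returns $G_i=P_{i\Delta}-P_{(i-1)\Delta}$, $i=1,\dots,n$, with $\Delta$ fixed.

The moment estimator of Haug et al. [16], the prediction based estimator of Bibbona and Negri [3], and the multivariate moment estimator of do Rêgo Sousa and Stelzer [9] are known to be asymptotically normal when the returns have more than eight moments. The theory of the pseudo likelihood estimator [20, 17] requires $\Delta\to0$.

Indirect Inference [25, 14] matches the fit of an auxiliary model to the data with its fit to simulated paths. Do Rêgo Sousa, Haug and Klüppelberg [8] use an autoregression for the squared returns, in parallel with work of Fasen-Hartmann and Kimmig [12] on continuous-time ARMA processes. They prove strong consistency of the Indirect Inference estimator (IIE) under $4+\epsilon$ moments. Their main result, Theorem 4.14, gives asymptotic normality under $10+\epsilon$ moments throughout the parameter set. It also assumes that the binding function has full rank and that a long-run covariance matrix is positive definite. (The theorem prints $p>2/5$, but rests on their Lemma B.2, which needs $p>5/2$. Their Remarks 4.9 and 4.16 indicate weaker conditions when $L$ has finite variation.)

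All these conditions are only sufficient. They are also restrictive, since COGARCH returns have power tails even when $L$ has all moments [19]. We keep the estimator of [8], assume only the fourth moment needed to define the auxiliary model, and prove the following.

* The IIE is strongly consistent (Theorem 4.3).
* For $1<\alpha<2$, the sequence $n^{1-1/\alpha}(\hat\theta_n-\theta_0)$ is tight **if and only if** $\mathbb P(|G_1|>x)=O(x^{-4\alpha})$ (Theorem 4.5).
* $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal **if and only if** $\mathbb EG_1^8<\infty$ at $\theta_0$. The limit covariance is then non-singular. Otherwise no component is $\sqrt n$-consistent, whatever the weight matrix, the autoregressive order and the number of simulations (Theorem 4.6).
* If $\mathbb EG_1^8=\infty$ and the Kesten–Goldie conditions hold, the IIE has an explicit stable limit, or a normal limit at rate $\sqrt{n/\log n}$ (Theorem 4.6).
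* The parametric bootstrap is consistent in each of these three regimes, without knowledge of the regime (Theorem 4.8).

The closest results for heavy tails concern sample autocovariances: see Davis and Mikosch [7] and Mikosch and Stărică [21] for discrete time, and Fasen [11] for the COGARCH volatility and the unsquared returns. Mikosch and Straumann [22] derived slow rates for the Whittle estimator of a GARCH(1,1) model. Our treatment of stable limits borrows the telescoping of characteristic functions from Bartkiewicz et al. [2] and the comparison with the homogeneous recursion from Guivarc'h and Le Page [15]. The limit is expressed by a cluster index as in Mikosch and Wintenberger [23]. A parametric bootstrap for heavy-tailed i.i.d. means was studied in [6].

These works rely on regular variation, which is not available for the converse statements. Moreover, the IIE depends asymptotically on only three linear combinations of sample moments, in which large values might cancel. The main step of this paper is a lower bound, Proposition 3.6, which excludes such cancellation for every admissible $L$. A second ingredient is a pathwise estimate showing that differentiation of the returns with respect to $\theta$ costs no moments.

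Section 2 defines the model and the estimator. Section 3 analyses the sample moments behind the auxiliary model, and Section 4 contains the results for the IIE. Section 5 gives an example. Four technical lemmas are proved in the Appendix.

We write $\|\cdot\|$ for the $\ell^1$-norm, $\|\cdot\|_p$ for the norm of $\mathcal L^p(\mathbb P)$, and $\omega(x)=x\wedge x^2$. The positive constants $c,C$ may change from line to line.

## 2 COGARCH process, auxiliary model and estimator

### 2.1 The COGARCH process

Let $L$ be a two-sided Lévy process with Lévy measure $\nu_L$, and put $m_k=\int x^k\nu_L(dx)$. Let $\mathcal F_t$ be generated by its increments up to time $t$. As in [8], the law of $L$ is known, and we assume throughout that
$$\mathbb EL_1=0,\qquad \mathbb EL_1^2=1,\qquad \mathbb EL_1^4<\infty,\qquad \nu_L\ne0,\qquad m_3=0 .$$
We take $\Delta=1$. The general case follows by passing to $\Delta^{-1/2}L_{\Delta t}$ and $(\Delta^2\beta,\Delta\eta,\Delta\varphi)$. For $s\le t$ and $p>0$ define
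$$A_{s,t}(\theta)=e^{-\eta(t-s)}\prod_{s<u\le t}\big(1+\varphi(\Delta L_u)^2\big),\qquad 
\Psi_\theta(p)=-p\eta+\int\big((1+\varphi x^2)^p-1\big)\nu_L(dx).$$
Then $\mathbb EA_{s,t}^p=e^{(t-s)\Psi_\theta(p)}$, and $\Psi_\theta(p)=+\infty$ exactly when $\mathbb E|L_1|^{2p}=\infty$. With $\rho=\eta-\varphi m_2$ we have $\Psi_\theta(2)=-2\rho+\varphi^2m_4$. The parameter ranges over the open set
$$\mathcal M=\{\theta\in(0,\infty)^3:\Psi_\theta(2)<0\}.$$
The stationary volatility is $\sigma_t=\sqrt{V_{t-}}$, where $V_t=\beta\int_{-\infty}^tA_{s,t}\,ds$. With $I_t=\int_0^tA_{s,t}\,ds$ we have, for $0\le s\le t$,
$$V_t=A_{0,t}V_0+\beta I_t,\qquad I_t\le te^{\eta t}A_{0,t},\qquad \beta/\eta\le V_s\le e^{\eta(t-s)}V_t. \tag{2.1}$$
Minkowski's inequality and $V_1>A_{0,1}V_0$ show that, for $p\ge1$,
$$\mathbb EV_0^p<\infty\iff\Psi_\theta(p)<0. \tag{2.2}$$
If $p\ge2$ and $\mathbb E|L_1|^p<\infty$, the Burkholder and Kunita inequalities [1, Section 4.4] give, for predictable $\xi$,
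$$\mathbb E\sup_{t\le1}\Big|\int_0^t\xi_s\,dL_s\Big|^p\le C\int_0^1\mathbb E|\xi_s|^p\,ds. \tag{2.3}$$

By Itô's formula and $m_3=0$, the generator $\mathcal G$ of $(x,y)=(P_t,V_t)$ satisfies
$$\begin{gathered}
\mathcal Gy=\beta-\rho y,\qquad \mathcal Gx^2=y,\qquad \mathcal Gy^2=2\beta y+\Psi_\theta(2)y^2,\\
\mathcal G(x^2y)=\beta x^2-\rho x^2y+(1+\varphi m_4)y^2,\qquad \mathcal Gx^4=6x^2y+m_4y^2 .
\end{gathered}\tag{2.4}$$
The associated local martingales have integrable suprema on bounded intervals by (2.1) and (2.3). They are therefore martingales, and the expectations of these five monomials solve the corresponding linear differential equations.

### 2.2 The auxiliary AR model and the binding function

Fix $r\ge2$. Let $W_i=G_i^2$ have mean $\mu_\theta$ and autocovariance function $\gamma_\theta$. The auxiliary parameter is $\pi(\theta)=(\mu_\theta,a_\theta,\gamma_\theta(0))$, where $a_\theta\in\mathbb R^r$ solves the Yule–Walker equations of order $r$. Put
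$$X_i(\theta)=W_i\,(1,W_i,W_{i-1},\dots,W_{i-r})^\top,\qquad f(\theta)=\mathbb EX_0(\theta),\qquad S_n(\theta)=\sum_{i=1}^n\big(X_i(\theta)-f(\theta)\big).$$
We label vectors in $\mathbb R^{r+2}$ as $x=(x_*,x_0,\dots,x_r)$, and call $x$ *quadratic* if $(x_0,\dots,x_r)\ne0$.

We have $\pi=g\circ f$, where $g(x)$ is computed from the mean $x_*$ and the autocovariances $x_h-x_*^2$. The map $g$ is smooth on the open set where these autocovariances form a positive definite Toeplitz matrix. It has a smooth inverse, because the Yule–Walker coefficients define a causal AR($r$) process with the given autocorrelations up to lag $r$ [4, Section 8.1].

**Proposition 2.1** (Binding function). *The map $\pi$ is smooth and injective on $\mathcal M$, and $\nabla\pi$ has rank 3 everywhere.*

*Proof.* By (2.4), $f$ is smooth, $\mu=\mathbb EV_0=\beta/\rho$, and $\mathbb EV_0^2=2\rho\mu^2/(2\rho-\varphi^2m_4)$. The function $k(t)=\operatorname{Cov}(P_t^2,V_t)$ solves
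$$k'=-\rho k+(1+\varphi m_4)\mathbb EV_0^2-\mu^2,\qquad k(0)=0.$$
Also $\mathbb E[W_{1+h}\mid\mathcal F_1]=\mu+(V_1-\mu)e^{-\rho(h-1)}(1-e^{-\rho})/\rho$ for $h\ge1$. This gives the formula of [16],
$$\gamma_\theta(h)=\mu^2\,\frac{\varphi m_4(2\rho+\varphi)}{2\rho-\varphi^2m_4}\Big(\frac{1-e^{-\rho}}{\rho}\Big)^2e^{-\rho(h-1)}>0,\qquad h\ge1. \tag{2.5}$$
Since $\gamma_\theta(0)>0$ and $\gamma_\theta(h)\to0$, the point $f(\theta)$ lies in the domain of $g$ [4, Proposition 5.1.1].

Use $(\mu,\rho,\varphi)$ as coordinates on $\mathcal M$. Then $\rho=\log(\gamma_\theta(1)/\gamma_\theta(2))$, and $\partial\gamma_\theta(1)/\partial\varphi>0$ for $0<\varphi<\sqrt{2\rho/m_4}$. Hence $\theta\mapsto(\mu_\theta,\gamma_\theta(1),\gamma_\theta(2))$ is injective with non-singular Jacobian. The claim follows for $f$, and then for $g\circ f$. ∎

### 2.3 The Indirect Inference estimator

Let $\Theta\subset\mathcal M$ be compact with $\theta_0\in\Theta$. The auxiliary estimator $\hat\pi_n(\theta)$ consists of the sample mean, the Yule–Walker or least squares AR($r$) coefficients, and the sample variance of $W_1(\theta),\dots,W_n(\theta)$. If the least squares coefficients are constrained to a compact set, as in [8], its interior is taken to contain $\{a_\theta:\theta\in\Theta\}$.

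**Definition 2.2** (IIE). Let $L^{(1)},\dots,L^{(K)}$ be independent copies of $L$, independent of the data, each used for all $\theta$. Let $\bar\pi_n(\theta)$ be the average of the $K$ resulting auxiliary estimators. For a symmetric positive definite $\Omega$, the IIE is a measurable choice of
$$\hat\theta_n\in\operatorname*{arg\,min}_{\vartheta\in\Theta}\ \big(\hat\pi_n(\theta_0)-\bar\pi_n(\vartheta)\big)^\top\Omega\big(\hat\pi_n(\theta_0)-\bar\pi_n(\vartheta)\big),$$
defined arbitrarily if there is no minimiser. We write $\hat\theta_n[\theta]$ for the same estimator applied to the data $G_1(\theta),\dots,G_n(\theta)$.

We always use the version of the returns which is continuous in $\theta$ (Lemma 4.1). We also allow $K=\infty$, meaning $\bar\pi_n=\pi$. In that case all terms involving simulations are to be omitted.

## 3 Auxiliary AR model – fluctuations of the sample moments

In this section $\theta\in\mathcal M$ is fixed and dropped from the notation. Put $\ell=r+1$.

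### 3.1 Preliminary results

We start the process from an arbitrary state and scale its intercept. For $z=(v,w_0,\dots,w_r,s)\in[0,\infty)^{r+3}$ let
$$V_t^z=vA_{0,t}+s\beta I_t,\qquad P_t^z=\int_0^t\sqrt{V_{u-}^z}\,dL_u,\qquad G_i^z=P_i^z-P_{i-1}^z .$$
Put $W_i^z=(G_i^z)^2$ for $i\ge1$ and $W^z_{-h}=w_h$, and define
$$Z_i^z=(V_i^z,W_i^z,\dots,W_{i-r}^z,s),\qquad X_i^z=W_i^z\,(s,W_i^z,\dots,W_{i-r}^z)^\top .$$
For $c>0$ we have $Z_i^{cz}=cZ_i^z$ and $X_i^{cz}=c^2X_i^z$. The stationary sequence $Z_i=(V_i,W_i,\dots,W_{i-r},1)$ is a Markov chain with these transitions. With $z_\circ=(0,\dots,0,1)$, the effect of the initial state is measured by
$$R_n^z=\sum_{i=1}^n(X_i^z-X_i^{sz_\circ}),\qquad R^z=R^z_\infty,\qquad \bar R^z=\sum_{i\ge1}\|X_i^z-X_i^{sz_\circ}\|,\qquad U(z)=\mathbb ER^z .$$

**Lemma 3.1.**

*(a) The map $z\mapsto Z_i^z$ is continuous in $\mathcal L^2$. There are $C$ and $q<1$, locally uniform in $\theta$, such that*
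$$\mathbb E\|Z_i^z\|^2\le C\|z\|^2,\qquad \mathbb E\|X_i^z-X_i^{sz_\circ}\|\le Cq^i\|z\|^2 .$$

*(b) The family $\{\bar R^z:\|z\|\le1\}$ is uniformly integrable.*

*(c) $U$ is a polynomial in $z$, and is affine in $(w_0,\dots,w_r)$.*

*Proof.* (a) We have $\|V_t^z-V_t^{z'}\|_2\le|v-v'|e^{t\Psi(2)/2}+C|s-s'|$. Since $|\sqrt a-\sqrt b|^2\le|a-b|$, (2.3) yields
$$\|G_i^z-G_i^{z'}\|_4^2\le C\big(|v-v'|e^{i\Psi(2)/2}+|s-s'|\big).$$
Take $z'\to z$, $z'=0$ and $z'=sz_\circ$ in turn, and apply Hölder's inequality. The indices $i\le r$ are absorbed in $C$.

(b) By (a), $z\mapsto\bar R^z\in\mathcal L^1$ is a locally uniform limit of continuous maps. So the family is compact in $\mathcal L^1$.

(c) By (2.4) with $s\beta$ in place of $\beta$, the generator preserves the linear forms and the quadratic forms in $(x^2,y,s)$. Thus $z\mapsto\mathbb EF(Z_1^z)$ is a quadratic form whenever $F$ is. By the Markov property the entries of $\mathbb EX_i^z$ are quadratic forms, and so are those of the limit $U$. For $i\ge1$ the vector $X_i^z$ is affine in $(w_0,\dots,w_r)$, and $U$ inherits this. ∎

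The size of $S_n$ will be governed by the function
$$H(t)=\mathbb E[1\wedge t^2Y^2],\qquad Y=(1+V_0)^2,\qquad 0<t\le1 .$$
It is continuous and satisfies $H(t)\ge t^2$. Since $\mathbb EY<\infty$, we also have $H(t)=o(t)$ as $t\to0$. Put $N=\|Z_0\|^2$, so that $1\le Y\le N$ and $\mathbb EN<\infty$. The next two lemmas are proved in Appendix A.

**Lemma 3.2** (Comparison of tails). *For $0<t\le1$,*
$$cH(t)\le\mathbb E[1\wedge t^2G_0^8]\le\mathbb E[1\wedge t^2N^2]\le CH(t).$$

Dividing by $t^2$, letting $t\to0$ and using (2.2), we find
$$\mathbb EG_0^8<\infty\iff\mathbb EN^2<\infty\iff\Psi(4)<0. \tag{3.1}$$

**Lemma 3.3** (No cancellation). *Let $D^z=\sum_{i=1}^{\ell}X_i^z+U(Z_\ell^z)$. If $v+s>0$ and $e$ is quadratic, then $e^\top D^z$ is not a.s. constant.*

### 3.2 Upper and lower bounds

For $u\in\mathbb R^{r+2}$ let $\lambda(u,z)=\mathbb Ee^{\mathrm iu^\top R^z}$. By Lemma 3.1 this function is continuous, and
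$$|\lambda(u,z)-1|\le C(1\wedge\|u\|\|z\|^2),\qquad \lambda(u,z)=1+\mathrm iu^\top U(z)+o(\|u\|), \tag{3.2}$$
the latter as $u\to0$, locally uniformly in $z$. For states with $s=1$ put $S_n^z=\sum_{i=1}^n(X_i^z-f)$, and define
$$\Phi_n(u,z)=\mathbb Ee^{\mathrm iu^\top S_n^z},\qquad \Phi_n(u)=\mathbb Ee^{\mathrm iu^\top S_n}=\mathbb E\Phi_n(u,Z_0).$$
Since $S_n^z-S_n^{z_\circ}=R_n^z$, we have, uniformly in $n$,
$$|\Phi_n(u,z)-\Phi_n(u,z_\circ)|\le C(1\wedge\|u\|\|z\|^2),\qquad |\Phi_n(u)-\Phi_n(u,z_\circ)|\le C\|u\|. \tag{3.3}$$
Let $m(u)=\lceil\|u\|^{-1/2}\rceil$.

**Lemma 3.4** (Factorisation). *There is a function $\varepsilon$ with $\varepsilon(u)\to0$ as $u\to0$ such that, for $0<\|u\|\le1$, $n\ge m(u)$ and $s=1$,*
$$|\Phi_n(u,z)-\lambda(u,z)\Phi_n(u,z_\circ)|\le\varepsilon(u)(1\wedge\|u\|\|z\|^2)+C\|u\|^3\|z\|^2 .$$

*Proof.* Write $m=m(u)$. Replacing $R_n^z$ and $R^z$ by $R_m^z$ causes an error of at most $C\|u\|q^m\|z\|^2\le C\|u\|^3\|z\|^2$. It remains to bound
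$$\mathbb E\Big[\big(e^{\mathrm iu^\top R_m^z}-1\big)\big(e^{\mathrm iu^\top S_n^{z_\circ}}-\Phi_n(u,z_\circ)\big)\Big]. \tag{3.4}$$
Let $S'$ be the sum $S_{n-m}^{z_\circ}$ computed from $L_{m+\cdot}-L_m$. It is independent of $R_m^z$. By Lemma 3.1(a) and the Markov property,
$$\mathbb E\|S_n^{z_\circ}-S'\|\le\mathbb E\|S_m^{z_\circ}\|+C\,\mathbb E\|Z_m^{z_\circ}\|^2\le Cm .$$
Hence $\xi=|e^{\mathrm iu^\top S_n^{z_\circ}}-e^{\mathrm iu^\top S'}|$ satisfies $\xi\le2$ and $\mathbb E\xi\le C\|u\|^{1/2}$. By the independence, the modulus of (3.4) is at most
$$\mathbb E\big[|e^{\mathrm iu^\top R_m^z}-1|(\xi+\mathbb E\xi)\big]\le2(1\wedge\|u\|\|z\|^2)\,\mathbb E\big[(1+\bar R^{z/\|z\|})(\xi+\mathbb E\xi)\big].$$
By Lemma 3.1(b), the last expectation tends to zero with $u$, uniformly in $z$ and $n$. ∎

For general $z$ let $\bar X(z)=X_0^z-s^2f$, and define
$$\chi(u,z)=\big(e^{\mathrm iu^\top\bar X(z)}-1\big)\lambda(u,z)-\mathrm iu^\top\bar X(z),\qquad \chi(u)=\mathbb E\chi(u,Z_0).$$
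By homogeneity and (3.2),
$$\chi(u,cz)=\chi(c^2u,z),\qquad |\chi(u,z)|\le C\,\omega(\|u\|\|z\|^2). \tag{3.5}$$

**Proposition 3.5** (Upper bounds). *Let $0<\|u\|\le1$.*

*(a) $1-|\Phi_n(u)|\le CnH(\|u\|)$ and $|1-\Phi_n(u)|\le Cn\,\mathbb E\omega(\|u\|N)$.*

*(b) As $u\to0$, uniformly in $n\ge m(u)$,*
$$\Phi_{n+1}(u)=(1+\chi(u))\Phi_n(u)+o\big(H(\|u\|)\big).$$

*Proof.* Put $\xi=e^{\mathrm iu^\top(X_0-f)}-1$, so that $|\xi|\le C(1\wedge\|u\|N)$. By stationarity,
$$\Phi_{n+1}(u)-\Phi_n(u)=\mathbb E[\xi\,\Phi_n(u,Z_0)]. \tag{3.6}$$

(a) By (3.3), $N\ge1$ and Lemma 3.2,
$$|\Phi_{n+1}(u)-\Phi_1(u)\Phi_n(u)|=\big|\mathbb E[\xi(\Phi_n(u,Z_0)-\Phi_n(u))]\big|\le CH(\|u\|).$$
Moreover $1-|\Phi_1(u)|\le-\operatorname{Re}\mathbb E\xi\le CH(\|u\|)$. Since $X_0-f$ is centred, $|1-\Phi_1(u)|\le C\,\mathbb E\omega(\|u\|N)$. As $H(t)\le\mathbb E\omega(tN)$, both claims follow by induction.

(b) Insert Lemma 3.4 into (3.6) and use Lemma 3.2. This gives
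$$\Phi_{n+1}(u)-\Phi_n(u)=\chi(u)\Phi_n(u,z_\circ)+O\big(\varepsilon(u)H(\|u\|)+\|u\|^3\big).$$
By (3.5) and dominated convergence, $\chi(u)=o(\|u\|)$. By (3.3), replacing $\Phi_n(u,z_\circ)$ by $\Phi_n(u)$ therefore costs $o(\|u\|^2)$. Finally $H(t)\ge t^2$. ∎

**Proposition 3.6** (Lower bound). *Let $e$ be quadratic with $\|e\|=1$. There are $c,\delta\in(0,1)$ such that, whenever $0<t\le\delta$ and $1/t\le n\le\delta/H(t)$,*
$$1-|\Phi_n(te)|^2\ge c\,nt^2\,\mathbb E[Y^2;\,tY\le\delta].$$

*Proof.* **Step 1. Variance decomposition.** For complex $\xi$ write $\operatorname{Var}\xi=\mathbb E|\xi-\mathbb E\xi|^2$. For states with $s=1$ let
$$d_j(t,z)=\operatorname{Var}\big(\exp(\mathrm it\,e^\top S_\ell^z)\,\Phi_j(te,Z_\ell^z)\big).$$
Consider the martingale
$$\mathbb E[\exp(\mathrm it\,e^\top S_n)\mid\mathcal F_i]=\exp(\mathrm it\,e^\top S_i)\,\Phi_{n-i}(te,Z_i),\qquad 0\le i\le n.$$
Its increment from time $n-j-\ell$ to time $n-j$ has variance $\mathbb Ed_j(t,Z_0)$. By orthogonality of the increments,
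$$1-|\Phi_n(te)|^2\ge\sum_{j\in\ell\mathbb N,\ m(te)\le j\le n-\ell}\mathbb Ed_j(t,Z_0). \tag{3.7}$$
For small $\delta$ the sum has at least $n/(2\ell)$ terms. By Proposition 3.5(a) and (3.3), we may also assume that $|\Phi_j(te,z_\circ)|\ge1/2$ for all $j\le n$.

**Step 2. A bound for one term.** We claim that for each $c_1>0$ there is $\delta_1>0$ such that
$$d_j(t,z)\ge\delta_1t^2\|z\|^4 \tag{3.8}$$
whenever $s=1$, $t\|z\|^2\le\delta_1$, $1+v\ge c_1\|z\|$, $j\ge m(te)$ and $|\Phi_j(te,z_\circ)|\ge1/2$.

Otherwise there are $(t_k,z_k,j_k)$ satisfying these side conditions with
$$\tau_k:=t_k\|z_k\|^2\to0,\qquad d_{j_k}(t_k,z_k)/\tau_k^2\to0 .$$
In particular $t_k\to0$. Along a subsequence, $y_k=z_k/\|z_k\|$ converges to a state $y$ whose first and last coordinates have sum at least $c_1$. By Lemma 3.4, homogeneity, (3.2) and Lemma 3.1(a),
$$\frac{\Phi_{j_k}(t_ke,Z_\ell^{z_k})}{\Phi_{j_k}(t_ke,z_\circ)}=\lambda(\tau_ke,Z_\ell^{y_k})+o_P(\tau_k)=1+\mathrm i\tau_ke^\top U(Z_\ell^y)+o_P(\tau_k).$$
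Consequently
$$\frac1{\tau_k}\Big(\exp\Big(\mathrm i\tau_ke^\top\sum_{i=1}^\ell X_i^{y_k}\Big)\frac{\Phi_{j_k}(t_ke,Z_\ell^{z_k})}{\Phi_{j_k}(t_ke,z_\circ)}-1\Big)\xrightarrow{P}\mathrm i\,e^\top D^y .$$
The left-hand side has variance at most $4d_{j_k}(t_k,z_k)/\tau_k^2\to0$. So the limit is constant, contradicting Lemma 3.3.

**Step 3. Integration.** Given $V_{-\ell}=v$, the state $Z_0$ has the law of $Z_\ell^{(v,0,\dots,0,1)}$. By Lemma 3.1(a) there is $C_1$ such that $\|Z_0\|\le C_1(1+v)$ with conditional probability at least $1/2$. By (2.1) we always have $\|Z_0\|\ge1+V_0\ge e^{-\eta\ell}(1+v)$. Apply (3.8) with $c_1=e^{-\eta\ell}/C_1$. For each $j$ in (3.7) we obtain
$$\mathbb Ed_j(t,Z_0)\ge\tfrac12\delta_1e^{-4\eta\ell}\,t^2\,\mathbb E[Y^2;\,C_1^2tY\le\delta_1].$$
Taking $\delta\le\delta_1/C_1^2$ completes the proof. ∎

### 3.3 Limit laws

We distinguish three regimes.

| Regime | Condition | Index | Norming $b_n$ |
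|---|---|---|---|
| (R1) | $\Psi(4)<0$ | $\alpha=2$ | $\sqrt n$ |
| (R2) | $\Psi(4)=0$ | $\alpha=2$ | $\sqrt{n\log n}$ |
| (R3) | $\Psi(2\alpha)=0$ | $1<\alpha<2$ | $n^{1/\alpha}$ |

In (R2) and (R3) we also require $\int_{|x|>1}|x|^{4\alpha}\log|x|\,\nu_L(dx)<\infty$.

By convexity of $\Psi$, the three regimes exhaust $\mathcal M$ if $\mathbb E[L_1^8\log^+|L_1|]<\infty$. They also exhaust $\mathcal M$ if there is a smallest $p$ with $\mathbb E|L_1|^p=\infty$, as for Pareto or Student jumps, because $\Psi$ then tends to infinity at $p/2$.

Let $\zeta(s)=Z_\ell^{(1,0,\dots,0,s)}$ for $0\le s\le\eta/\beta$. The following lemma is proved in Appendix A. Its first assertion is a form of [19, Theorem 6].

**Lemma 3.7.** *In (R2) and (R3),*
$$\mathbb P(V_0^2>x)\sim c_0x^{-\alpha},\qquad c_0=\beta\,\mathbb EV_0^{2\alpha-1}/\Psi'(2\alpha-)\in(0,\infty).$$
*Moreover $\zeta$ has a continuous version with $\bar\zeta:=1+\sup_s\|\zeta(s)\|\in\mathcal L^{2\alpha}$.*

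Put $T_j=\sum_{i\ge j}X_i^{(1,0,\dots,0)}$. These sums belong to the process without intercept, and they converge in $\mathcal L^1$ by Lemma 3.1.

**Theorem 3.8** (Limit laws of the sample moments). *In each regime $S_n/b_n\xrightarrow{d}\mathcal S$, where $\mathbb Ee^{\mathrm iu^\top\mathcal S}=e^{\Lambda(u)}$ and*
$$\Lambda(u)=\begin{cases}
-\tfrac12u^\top\Sigma u,\quad \Sigma=\sum_{i\in\mathbb Z}\operatorname{Cov}(X_0,X_i),&\text{in (R1)},\\[1mm]
-\tfrac12c_0\,\mathbb E\big[(u^\top T_\ell)^2-(u^\top T_{\ell+1})^2\big],&\text{in (R2)},\\[1mm]
c_0\,\alpha\,\Gamma(-\alpha)\,\mathbb E\big[(-\mathrm iu^\top T_\ell)^\alpha-(-\mathrm iu^\top T_{\ell+1})^\alpha\big],&\text{in (R3)}.
\end{cases}$$
*Thus $\mathcal S$ is centred normal in (R1) and (R2), and strictly $\alpha$-stable in (R3). For every quadratic $e$ the variable $e^\top\mathcal S$ is non-degenerate. In (R1), $\Sigma$ is positive definite.*

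*Proof.* Fix $u\ne0$ and put $u_n=u/b_n$. In each regime $nH(\|u_n\|)=O(1)$ and $m(u_n)=o(n)$. Also $\Phi_{m(u_n)}(u_n)\to1$, since $m(u_n)\|u_n\|\to0$. Iterating Proposition 3.5(b) from $m(u_n)$ to $n$ shows that $\Phi_n(u_n)\to e^{\Lambda(u)}$, provided that
$$n\chi(u_n)\to\Lambda(u). \tag{3.9}$$
To prove (3.9), note that by (3.2), as $x\downarrow0$ and locally uniformly in $z$,
$$x^{-2}\chi(xu,z)\to Q(z):=-\tfrac12\big(u^\top\bar X(z)\big)^2-u^\top\bar X(z)\,u^\top U(z). \tag{3.10}$$

In (R1), (3.1), (3.5) and dominated convergence give $n\chi(u_n)\to\mathbb EQ(Z_0)$. By Lemma 3.1(a),
$$\mathbb E[\bar X(Z_0)U(Z_0)^\top]=\sum_{i\ge1}\operatorname{Cov}(X_0,X_i),$$
with absolute convergence. This proves (3.9).

In (R2) and (R3), we have $Z_0\overset d=V\zeta(1/V)$, where $V\overset d=V_0$ is independent of $\zeta$. So
$$n\chi(u_n)=n\,\mathbb E\chi\big(uV^2/b_n,\zeta(1/V)\big).$$
By Lemma 3.7, $\mathbb E\omega(yV^2)$ is at most $Cy^2(1+\log^+(1/y))$ in (R2), and at most $Cy^\alpha$ in (R3). By (3.5), $n$ times the conditional expectation given $\zeta$ is therefore dominated by $C\bar\zeta^{2\alpha}$. It suffices to find its limit for a fixed path $\zeta$.

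In (R2), $\mathbb E[V^4;V^2\le x]\sim2c_0\log x$, and hence
$$nb_n^{-2}\,\mathbb E[V^4;\ \log n<V^2\le b_n/\log n]\to c_0 .$$
By (3.5), the remaining values of $V$ contribute $O(\log\log n/\log n)$. By (3.10) the conditional limit is $c_0Q(\zeta(0))$. Given $\zeta$, the variable $T_{\ell+1}$ has the law of $R^z$ at $z=\zeta(0)$, and $T_\ell-T_{\ell+1}=\bar X(\zeta(0))$. This proves (3.9).

In (R3), $n\mathbb P(V^2/b_n\in dx)\to c_0\alpha x^{-\alpha-1}dx$ vaguely on $(0,\infty)$. The integrand converges locally uniformly to $\chi(xu,\zeta(0))$. By (3.5), the range $x\notin[\epsilon,1/\epsilon]$ contributes $O(\epsilon^{2-\alpha}+\epsilon^{\alpha-1})$, uniformly in $n$. Thus
$$n\chi(u_n)\to c_0\alpha\int_0^\infty\mathbb E\Big[e^{\mathrm ixu^\top T_\ell}-e^{\mathrm ixu^\top T_{\ell+1}}-\mathrm ixu^\top(T_\ell-T_{\ell+1})\Big]\frac{dx}{x^{\alpha+1}}.$$
Given $\zeta$, the modulus of the bracket has expectation at most $C\omega(x\|u\|\bar\zeta^2)$. So Fubini's theorem applies, and the limit is $O(\|u\|^\alpha)$. The identity
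$$\int_0^\infty(e^{\mathrm ixy}-1-\mathrm ixy)\,x^{-\alpha-1}dx=\Gamma(-\alpha)(-\mathrm iy)^\alpha$$
gives (3.9). In all regimes $\Lambda$ is continuous at zero, so Lévy's continuity theorem yields the convergence in law.

For non-degeneracy, take $\|e\|=1$ and $t=x/b_n$. In each regime $\limsup_n nH(t)\le Cx^\alpha$ and $\liminf_n nt^2\mathbb E[Y^2;tY\le\delta]>0$. For small $x$, Proposition 3.6 gives $|\exp\Lambda(xe)|<1$. In (R1) the remaining direction $(1,0,\dots,0)$ has variance $\sum_h\gamma(h)$, which is positive by (2.5). ∎

## 4 IIE of the COGARCH process – consistency, exact rates and limit laws

### 4.1 Preliminary results

Below, $B$ denotes a closed cube in $\mathcal M$. The first lemma is proved in Appendix B.

**Lemma 4.1** (Smooth version of the returns). *The fields $(G_i(\theta))_{\theta\in\mathcal M}$ have infinitely differentiable versions which form a stationary ergodic sequence. For all $B$ and $k$, $\mathbb E\|G_i\|^4_{C^k(B)}<\infty$.*

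**Lemma 4.2** (Uniform approximation). *Every point of $\Theta$ is the centre of a cube $B$ such that $\hat\pi_n\to\pi$ a.s. in $C^2(B)$ and*
$$\sup_{\theta\in B}\big\|\hat\pi_n(\theta)-g\big(f(\theta)+S_n(\theta)/n\big)\big\|=O_P(1/n).$$

*Proof.* Put $f_n=f+S_n/n$. By Lemma 4.1 and the ergodic theorem in the separable Banach space $C^2(B)$, we have $f_n\to f$ a.s. in $C^2(B)$.

The sample mean and variance are $f_{n,*}$ and $f_{n,0}-f_{n,*}^2$. The coefficients of the Yule–Walker equations, and of the normal equations divided by $n$, have the form $f_{n,h}-f_{n,*}^2$ up to boundary terms. The $C^2(B)$-norm of these terms is at most
$$\frac Cn\Big(\|f_{n,*}\|_{C^2(B)}^2+\sum_{|i|\le r}\big(\|W_i\|_{C^2(B)}^2+\|W_{n+i}\|_{C^2(B)}^2\big)\Big).$$
By Lemma 4.1 and stationarity this is $O_P(1/n)$ and tends to zero a.s. The limiting coefficient matrix is invertible on $B$, so both claims follow from smoothness of matrix inversion. For small $B$, a constraint on the least squares coefficients is eventually inactive. ∎

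### 4.2 Strong consistency of the IIE

**Theorem 4.3** (Strong consistency). *For every compact $\Theta\subset\mathcal M$,*
$$\sup_{\theta\in\Theta}\|\hat\theta_n[\theta]-\theta\|\xrightarrow{a.s.}0 .$$

*Proof.* Use the norm $(x^\top\Omega x)^{1/2}$. Let $\epsilon_n$ be the larger of the uniform distances on $\Theta$ from $\hat\pi_n$ and $\bar\pi_n$ to $\pi$. By Lemma 4.2, almost surely $\epsilon_n\to0$ and minimisers exist for large $n$. By minimality, $\pi(\hat\theta_n[\theta])$ is within $4\epsilon_n$ of $\pi(\theta)$. By Proposition 2.1, $\pi^{-1}$ is uniformly continuous on $\pi(\Theta)$. ∎

### 4.3 Rates of convergence and limit laws of the IIE

From now on $\theta_0$ is an interior point of $\Theta$. With derivatives taken at $\theta_0$ and $f(\theta_0)$, define
$$M_0=(\nabla\pi^\top\Omega\nabla\pi)^{-1}\nabla\pi^\top\Omega,\qquad M=M_0\nabla g .$$
Let $S_n^{(0)}=S_n$, and let $S_n^{(k)}$ be the same sum computed from $L^{(k)}$.

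**Lemma 4.4** (Linearisation).

*(a) For deterministic $\theta_n\to\theta_0$, with all sums evaluated at $\theta_n$,*
$$n(\hat\theta_n[\theta_n]-\theta_n)=M\Big(S_n^{(0)}-\frac1K\sum_{k=1}^KS_n^{(k)}\Big)+o_P(1)\sum_{k=0}^K\|S_n^{(k)}\|+O_P(1).$$

*(b) Let $\hat\theta_n'$ and $S_n'$ be computed from an independent copy of the data, keeping the same simulations. Then, with the sums evaluated at $\theta_0$,*
$$n(\hat\theta_n-\hat\theta_n')=(M+o_P(1))(S_n-S_n')+O_P(1).$$

*(c) $M$ has rank 3, and each of its rows is quadratic.*

*Proof.* Let $F_n(\vartheta,y)=\nabla\bar\pi_n(\vartheta)^\top\Omega(y-\bar\pi_n(\vartheta))$. By Lemma 4.2, its derivatives in $\vartheta$ and $y$ converge to $-\nabla\pi^\top\Omega\nabla\pi$ and $\nabla\pi^\top\Omega$, uniformly on neighbourhoods shrinking to $(\theta_0,\pi(\theta_0))$. Suppose that $(\vartheta_n,y_n)$ and $(\vartheta_n',y_n')$ are zeros of $F_n$ which converge to this point. Integrating along the segment between them gives
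$$\vartheta_n-\vartheta_n'=(M_0+o_P(1))(y_n-y_n').$$

By Theorem 4.3 and the first order condition, $(\hat\theta_n[\theta_n],\hat\pi_n(\theta_n))$ is eventually such a zero. For (a), compare it with the zero $(\theta_n,\bar\pi_n(\theta_n))$. For (b), compare the zeros belonging to the two data sets. In both cases conclude by Lemma 4.2 and the mean value theorem for $g$.

For (c), note that $M\nabla f$ is the identity matrix. If a row of $M$ were $(c,0,\dots,0)$, then $c\nabla\mu_{\theta_0}$ would be a coordinate unit vector. This is impossible, since $\nabla\mu_\theta=\rho^{-2}(\rho,-\beta,\beta m_2)$ has no zero entry. ∎

The next theorem uses only the standing assumptions of Section 2. In particular, $\theta_0$ need not belong to one of the three regimes.

**Theorem 4.5** (Exact rates). *For $1<\alpha\le2$ the following are equivalent.*

*(i) The sequence $n^{1-1/\alpha}(\hat\theta_n-\theta_0)$ is tight.*

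*(ii) At least one of its three components is tight.*

*(iii) $\mathbb P(|G_1(\theta_0)|>x)=O(x^{-4\alpha})$ if $\alpha<2$, and $\mathbb EG_1^8(\theta_0)<\infty$ if $\alpha=2$.*

*Proof.* For a random variable $\xi\ge0$, the relation $\mathbb E[1\wedge t^2\xi^2]=O(t^\alpha)$ is equivalent to $\mathbb P(\xi>x)=O(x^{-\alpha})$ if $\alpha<2$, and to $\mathbb E\xi^2<\infty$ if $\alpha=2$. In either case it implies $\mathbb E\omega(t\xi)=O(t^\alpha)$. By Lemma 3.2, (iii) is therefore equivalent to $H(t)=O(t^\alpha)$, and it implies $\mathbb E\omega(tN)=O(t^\alpha)$.

Assume (iii). By Proposition 3.5(a), $|1-\Phi_n(n^{-1/\alpha}u)|\le C\|u\|^\alpha$ for $\|u\|\le1$. So $n^{-1/\alpha}S_n$ is tight, and Lemma 4.4(a) gives (i). Clearly (i) implies (ii).

Now assume that component $j$ is tight and that (iii) fails. Choose $s_k\downarrow0$ with $H(s_k)/s_k^\alpha\to\infty$. We select scales in the manner of Pólya peaks [10]: let $t_k$ maximise $H(t)/t$ on $(0,s_k]$. The maximum exists because $H(t)=o(t)$. Then
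$$H(xt_k)\le xH(t_k)\quad(0<x\le1),\qquad \frac{H(t_k)}{t_k^\alpha}\ge\frac{H(s_k)}{s_k^\alpha}\to\infty. \tag{4.1}$$
Put $n_k=\lfloor1/H(t_k)\rfloor$. Then $n_kt_k\to\infty$ and $n_k^{1/\alpha}t_k\to0$.

The vector $\xi_k=t_k(S_{n_k}-S_{n_k}')$ has characteristic function $|\Phi_{n_k}(t_ku)|^2$. By Proposition 3.5(a) and (4.1), this is at least $1-C\|u\|$ for $\|u\|\le1$. Hence $(\xi_k)$ is tight, and Lemma 4.4(b) gives
$$(M\xi_k)_j=n_kt_k(\hat\theta_{n_k}-\hat\theta_{n_k}')_j+o_P(1)=O_P(n_k^{1/\alpha}t_k)+o_P(1)\xrightarrow{P}0 .$$
Let $e$ be row $j$ of $M$, normalised to $\|e\|=1$. We have shown that
$$|\Phi_{n_k}(xt_ke)|\to1\qquad\text{for every }x>0. \tag{4.2}$$

On the other hand, (4.1) gives $\mathbb P(t_kY>2)\le H(t_k/2)\le H(t_k)/2$. Therefore
$$t_k^2\,\mathbb E[Y^2;\,t_kY\le2]\ge H(t_k)/2 .$$
The vector $e$ is quadratic by Lemma 4.4(c). Let $c,\delta$ be as in Proposition 3.6 and put $t=\delta t_k/2$. Then $n_kH(t)\le\delta$ by (4.1), and $n_k\ge1/t$ for large $k$. The proposition yields
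$$1-|\Phi_{n_k}(te)|^2\ge\frac{c\delta^2}{8}\,n_kH(t_k)\to\frac{c\delta^2}8>0,$$
contradicting (4.2). ∎

**Theorem 4.6** (Limit laws of the IIE).

*(a) The sequence $\sqrt n(\hat\theta_n-\theta_0)$ is asymptotically normal if and only if $\mathbb EG_1^8(\theta_0)<\infty$, that is, if and only if $\Psi_{\theta_0}(4)<0$. In this case*
$$\sqrt n(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal N\Big(0,\big(1+\tfrac1K\big)M\Sigma M^\top\Big),$$
*and the covariance matrix is positive definite. Otherwise no component of $\sqrt n(\hat\theta_n-\theta_0)$ is tight.*

*(b) If $\theta_0$ belongs to (R1), (R2) or (R3), then*
$$\frac n{b_n}(\hat\theta_n-\theta_0)\xrightarrow{d}\mathcal E:=M\Big(\mathcal S^{(0)}-\frac1K\sum_{k=1}^K\mathcal S^{(k)}\Big),$$
*where the $\mathcal S^{(k)}$ are independent copies of the limit in Theorem 3.8. Each component of $\mathcal E$ is non-degenerate. In (R2) the rate is $\sqrt{n/\log n}$ and $\mathcal E$ is normal. In (R3) the rate is $n^{1-1/\alpha}$ and $\mathcal E$ is strictly $\alpha$-stable.*

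*Proof.* Part (b) follows from Theorem 3.8 and Lemma 4.4(a),(c). In (R1) it gives the limit in (a), whose covariance is positive definite because $\Sigma$ is and $M$ has rank 3. The rest of (a) is Theorem 4.5 with $\alpha=2$, together with (3.1). ∎

**Remark 4.7.** In (R1) the auxiliary estimator has asymptotic covariance $\nabla g\,\Sigma\,\nabla g^\top$. This differs from the expression in [8, Theorem 3.5], whose derivation treats $\sqrt n(\hat\mu_n^2-\mu^2)$ as negligible, $\hat\mu_n$ being the sample mean. By Theorem 3.8 that term has a non-degenerate normal limit.

### 4.4 Confidence intervals

Both the rate and the limit depend on $\theta_0$, but neither has to be computed. For $j\in\{1,2,3\}$ let
$$\mathsf F_n(x;\theta)=\mathbb P\big((\hat\theta_n[\theta]-\theta)_j\le x\big).$$
This distribution function can be simulated for any $\theta$. Let $\hat q_n(\cdot)$ be the quantile function of $\mathsf F_n(\cdot\,;\hat\theta_n)$.

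**Theorem 4.8** (Parametric bootstrap). *If $\theta_0$ belongs to (R1), (R2) or (R3), then*
$$\sup_x|\mathsf F_n(x;\hat\theta_n)-\mathsf F_n(x;\theta_0)|\xrightarrow{P}0 .$$
*For $0<\epsilon<1$, the interval $[\hat\theta_{n,j}-\hat q_n(1-\epsilon/2),\ \hat\theta_{n,j}-\hat q_n(\epsilon/2)]$ covers $\theta_{0,j}$ with probability tending to $1-\epsilon$.*

*Proof.* Fix $0<d<1-1/\alpha$. By Theorem 4.6, $\|\hat\theta_n-\theta_0\|\le n^{-d}$ with probability tending to one. We show below that
$$\sup_{\|\theta-\theta_0\|\le n^{-d}}\|S_n(\theta)-S_n(\theta_0)\|=o_P(n^{1/\alpha}). \tag{4.3}$$
Since $b_n\ge n^{1/\alpha}$ for $n\ge3$, Lemma 4.4(a) then gives $(n/b_n)(\hat\theta_n[\theta_n]-\theta_n)\xrightarrow{d}\mathcal E$ for every deterministic sequence with $\|\theta_n-\theta_0\|\le n^{-d}$.

The law of $\mathcal E_j$ is non-degenerate and stable with index above one, so its distribution function is continuous and strictly increasing. By Pólya's theorem, $\mathsf F_n(xb_n/n;\theta)\to\mathbb P(\mathcal E_j\le x)$ uniformly in $x$ and in $\|\theta-\theta_0\|\le n^{-d}$. Both assertions follow.

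To prove (4.3), choose $p\in(1,\alpha)$ and an integer $k\ge2$ with
$$1/p+4/(k-1)<1/\alpha+d .$$
By convexity $\Psi_{\theta_0}(2p)<0$, so $\Psi_\theta(2p)<0$ on a cube $B$ centred at $\theta_0$.

Let $X_i^{[m]}$ be the analogue of $X_i$ for the process started from $z_\circ$ at time $i-m$. The squared volatility of that process is at most $V_t$. By (2.3) and Lemma 3.1(a), uniformly on $B$,
$$\mathbb E\|X_i^{[m]}\|^p\le C,\qquad \mathbb E\|X_i-X_i^{[m]}\|\le Cq^m .$$
Take $m=\lceil\log n/\log(1/q)\rceil$ and split the sum of the $X_i^{[m]}$ into $m$ sums of i.i.d. terms. For independent centred variables and $1\le p\le2$, we have $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ [26]. It follows that
$$\sup_{\theta\in B}\mathbb E\|S_n(\theta)\|\le Cn^{1/p}\log n .$$
Lemma 4.1 also gives $\mathbb E\|S_n\|_{C^k(B)}\le Cn$.

For $F\in C^k(B)$ and $0<\tau\le1$ we have
$$\sup_B\|\nabla F\|\le C\Big(\tau^{-4}\int_B|F|+\tau^{k-1}\|F\|_{C^k(B)}\Big).$$
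To see this, approximate $F$ by its Taylor polynomial of degree $k-1$ on a subcube of relative side length $\tau$, and use equivalence of norms on such polynomials in three variables. With $\tau=n^{-1/(k-1)}$ we obtain
$$\mathbb E\sup_B\|\nabla S_n\|\le Cn^{1/p+4/(k-1)}\log n=o(n^{1/\alpha+d}),$$
which proves (4.3). ∎

## 5 An example

Take the Variance Gamma process of the simulation study in [8], with $\nu_L(dx)=|x|^{-1}e^{-\sqrt2|x|}dx$. Then $(m_2,m_4,m_6,m_8)=(1,3,30,630)$. For $\varphi=0.04$,
$$\Psi_\theta(2)=2(0.0424-\eta),\qquad \Psi_\theta(3)=3(0.04544-\eta),\qquad \Psi_\theta(4)=4(0.0495232-\eta).$$
The IIE is therefore consistent for $\eta>0.0424$. In this range it is $\sqrt n$-consistent exactly when $\eta>0.0495232$. One of the parameters simulated in [8], $(\eta,\varphi)=(0.051,0.04)$, lies just above this threshold.

At $\eta=0.04544$ the rate is $n^{1/3}$ and the limit is $3/2$-stable. Simulation is also more costly there. By Theorem 4.6, using $K$ paths in place of the exact binding function multiplies the scale of each component of the limit by $(1+K^{1-\alpha})^{1/\alpha}$. For $K=100$ this factor is about $1.066$ at $\alpha=3/2$, against $1.005$ in the normal case.

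## Appendix A: Appendix to Section 3

*Proof of Lemma 3.2.* By (2.1) and (2.3), $\mathbb E[W_1\mid\mathcal F_0]\ge c(1+V_0)$ and $\mathbb E[W_1^2\mid\mathcal F_0]\le C(1+V_0)^2$. By the Paley–Zygmund inequality, $W_1\ge c(1+V_0)$ with conditional probability bounded away from zero. This gives the first inequality. The second holds because $G_0^4\le N$.

For the third we use Burkholder's good-$\lambda$ method [5]. We have $\langle P\rangle_1=\int_0^1V_u\,du$ and $(\Delta P_u)^2=\Delta V_u/\varphi$. By (2.1), $\langle P\rangle_1^{1/2}$ and all jumps of $P$ on $(0,1]$ are bounded in modulus by $\xi=C\sqrt{V_1}$.

Let $P^*=\sup_{u\le1}|P_u|$, $x>0$ and $0<\delta<1$. Let $\tau$ be the first time $|P|$ exceeds $x$, and $\tau'$ the first time the continuous process $\langle P\rangle$ reaches $\delta^2x^2$. At time 1, the martingale $P_{u\wedge\tau'}-P_{u\wedge\tau\wedge\tau'}$ has second moment at most $\delta^2x^2\,\mathbb P(P^*>x)$. On $\{P^*>3x,\ \xi<\delta x\}$ we have $\tau'>1$ and $|P_\tau|\le2x$, so its modulus exceeds $x$ somewhere in $[0,1]$. Doob's inequality gives
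$$\mathbb P(P^*>3x)\le\delta^2\,\mathbb P(P^*>x)+\mathbb P(\xi\ge\delta x).$$
Integrate against $dF(x)$, where $F(x)=1\wedge t^2x^8$. Since $F(ax)\le a^8F(x)$ for $a\ge1$,
$$3^{-8}\,\mathbb EF(P^*)\le\delta^2\,\mathbb EF(P^*)+\delta^{-8}\,\mathbb EF(\xi).$$
With $\delta=3^{-5}$ we obtain $\mathbb E[1\wedge t^2G_1^8]\le CH(t)$. Finally, $N^2\le C(Y^2+\sum_{h=0}^rG_{-h}^8)$. ∎

*Proof of Lemma 3.3.* **Step 1. Invariance of the support.** The process $\mathcal Y_t=(P_t^z,\sqrt{V_t^z})$ is strong Markov. A jump of $L$ of size $x$ acts on it by
$$\mathsf j_x(a,b)=(a+xb,\ q_xb),\qquad q_x=\sqrt{1+\varphi x^2}.$$
Let $\mathcal K$ be the support of $\mathcal Y_1$. We show that $\mathsf j_x\mathcal K\subset\mathcal K$ for every non-zero $x\in\operatorname{supp}\nu_L$.

Fix $y\in\mathcal K$ and $\delta>0$. Choose open neighbourhoods $O$ of $y$ and $O'$ of $x$, the latter bounded away from zero, such that $\|\mathsf j_{x'}y'-\mathsf j_xy\|<\delta$ for $(y',x')\in O\times O'$. For sufficiently small $\epsilon>0$ the following hold.

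* $\mathbb P(\mathcal Y_u\in O)>0$ for $1-\epsilon\le u\le1$, because $\mathcal Y$ is a.s. continuous at time 1.
* Started within $\delta$ of $\mathsf j_xy$, the process stays within $\delta$ of its starting point up to time $\epsilon$ with probability at least $1/2$. This follows from the formula for $V^z$ and Doob's inequality.

By the compensation formula, the expected number of $u\in(1-\epsilon,1)$ with $\mathcal Y_{u-}\in O$ and $\Delta L_u\in O'$ is positive. The strong Markov property at the first such time gives $\mathbb P(\|\mathcal Y_1-\mathsf j_xy\|\le2\delta)>0$. Hence $\mathsf j_xy\in\mathcal K$.

**Step 2. No polynomial relation.** Suppose a polynomial $F$ vanishes on $\mathcal K$. For $y=(a,b)\in\mathcal K$ with $b>0$, the iterates $\mathsf j_x^ky$ are infinitely many points on the line through $y$ with direction $(x/(q_x-1),1)$. So $F$ vanishes on that line. Such a point $y$ exists because $v+s>0$.

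Since $m_3=0$ and $\nu_L\ne0$, the support of $\nu_L$ contains points $x>0>x'$, and their directions differ. Applying the preceding observation at each point $\mathsf j_{x'}^ky$, we see that $F$ vanishes on infinitely many parallel lines. Hence $F=0$.

In particular, no non-zero polynomial in $(W_1^z,V_1^z)$ vanishes a.s. Since $V_i^z>0$, conditioning successively on $\mathcal F_{\ell-1},\dots,\mathcal F_1$ extends this to polynomials in $(W_i^z,V_i^z)_{i=1}^\ell$.

**Step 3. The coefficients.** By Lemma 3.1(c), $e^\top D^z$ is a polynomial in these $2\ell$ variables, and $U(Z_\ell^z)$ contains no product of two $W$'s. The coefficient of $W_\ell^zW_{\ell-h}^z$ is therefore $e_h$, for $h=0,\dots,r$. One of these is non-zero, so $e^\top D^z$ is not a.s. constant. ∎

*Proof of Lemma 3.7.* Put $p=2\alpha$. We use the following form of Goldie's theorem [13, Theorem 4.1]. Let $V\overset d=AV+A'$, where $A,A'>0$ and $(A,A')$ is independent of $V>0$. Suppose that $\mathbb EA^p=1$, $\mathbb E[A^p\log^+A]<\infty$, $\mathbb E(A')^p<\infty$, and $\log A$ is non-arithmetic. Then
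$$x^p\,\mathbb P(V>x)\to\frac{\mathbb E[(AV+A')^p-(AV)^p]}{p\,\mathbb E[A^p\log A]}.$$

We apply this to (2.1). The moment conditions follow from the logarithmic condition on $\nu_L$, [24, Theorem 25.3] and the bound on $I_t$. For non-zero $x\in\operatorname{supp}\nu_L$, the support of $\log A_{0,t}$ contains $-\eta t$ and $-\eta t+\log(1+\varphi x^2)$. So its law is non-arithmetic if we choose $t$ with $\eta t/\log(1+\varphi x^2)$ irrational.

The denominator equals $pt\,\Psi'(p-)$. Differentiating $(V_u/A_{0,u})^p$ gives
$$V_t^p-(A_{0,t}V_0)^p=p\beta\int_0^tA_{u,t}^pV_u^{p-1}\,du .$$
Thus the numerator equals $p\beta t\,\mathbb EV_0^{p-1}$, which is finite by (2.2). This proves the tail formula.

For $t\le\ell$, (2.1) gives $|\partial_s(A_{0,t}+s\beta I_t)^{1/2}|\le CA_{0,t}^{1/2}$. By (2.3), the maps $s\mapsto G_i^{(1,0,\dots,0,s)}$, $i\le\ell$, are Lipschitz in $\mathcal L^{4\alpha}$. Kolmogorov's criterion provides continuous versions whose suprema lie in $\mathcal L^{4\alpha}$. The volatility coordinate of $\zeta$ is affine in $s$ and at most $CA_{0,\ell}\in\mathcal L^{2\alpha}$. ∎

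## Appendix B: Appendix to Section 4

*Proof of Lemma 4.1.* The assertion is local. We may take $B$ so small that some $\theta^*=(1,\eta^*,\varphi^*)\in\mathcal M$ satisfies $\eta^*<\eta$ and $\varphi^*>\varphi$ on $B$. Put
$$J_{s,t}=1+(t-s)+\sum_{s<u\le t}\big(1\wedge(\Delta L_u)^2\big).$$
On $B$, each derivative of positive order of $\log(\beta A_{s,t})$ is bounded by $CJ_{s,t}$. Moreover,
$$\log A_{s,t}(\theta^*)-\log A_{s,t}(\theta)\ge c(J_{s,t}-1).$$
Hence $J_{s,t}^kA_{s,t}(\theta)\le C_kA_{s,t}(\theta^*)$ for every $k$, and $V_t$ may be differentiated under the integral sign.

Consider the probability measure $\mathsf p(ds)=\beta A_{s,t}\,ds/V_t$ on $(-\infty,t]$. For each multi-index $\tau$,
$$|\partial^\tau V_t|/V_t\le C\int J_{s,t}^{|\tau|}\,\mathsf p(ds).$$
If $|\tau|=k\ge1$, then $\partial^\tau\sqrt{V_t}$ is a linear combination of terms $\sqrt{V_t}\prod_j(\partial^{\tau_j}V_t/V_t)$ with $\sum_j|\tau_j|=k$. Jensen's inequality gives the pathwise bound
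$$|\partial^\tau\sqrt{V_t(\theta)}|\le C\Big(V_t(\theta)\int J_{s,t}^{2k}\,\mathsf p(ds)\Big)^{1/2}\le C\sqrt{V_t(\theta^*)},\qquad\theta\in B. \tag{B.1}$$
The same argument applies to $V_{t-}$.

Let $\psi$ be a smooth function supported in the interior of $B$. Expand $\psi(\theta)\sigma_t(\theta)=\sum_{j\in\mathbb Z^3}c_j(t)\mathsf e_j(\theta)$ in the Fourier basis of $B$. The coefficients are predictable. By (B.1) and integration by parts,
$$|c_j(t)|\le C_k(1+\|j\|)^{-k}\sigma_t(\theta^*)\qquad\text{for every }k.$$
By (2.2) and (2.3), the series $\sum_j\mathsf e_j\int_0^1c_j(t)\,dL_t$ converges absolutely in $\mathcal L^4(\mathbb P;C^k(B))$ for every $k$. For each $\theta$ its sum equals $\psi(\theta)G_1(\theta)$ a.s.

Countably many open sets on which such a $\psi$ equals one cover $\mathcal M$, and continuous versions agree a.s. on overlaps. This gives the required version of $G_1$ as a measurable function of the increments of $L$. Its shifts give the $G_i$. They are stationary and ergodic because the increment processes of $L$ on successive unit intervals are i.i.d. ∎
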